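\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,algorithm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bt}{\boldsymbol\vartheta}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\pool}{\hat{\boldsymbol\beta}_{\rm pool}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}

\begin{document}
\begin{center}
{\Large\bf One-Round Subsampling for the Distributed Cox Model\\[3pt]
with an Unrestricted Baseline Hazard:\\[3pt]
Minimax Rate and Threshold for Full Efficiency}
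\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Distributed subsampling estimators for the Cox model typically converge at the inverse square root of the subsample size. We determine the best accuracy that one round of communication allows when the baseline hazard is unrestricted. Suppose that $K\ge2$ sites with $n$ subjects each share a Cox model with bounded coefficients, bounded covariates of fixed dimension $p\ge2$, and uniformly nonsingular pooled information. The covariate and censoring distributions may differ arbitrarily between sites. Each site releases $r$ observed times and a summary of any finite length. For $K\le n$, the minimax estimation error has order
\[
(Kn)^{-1/2}+(Kr)^{-1}n^{-1/4}+(Kr)^{-2}.
\]
For $K=o(n)$, the pooled partial likelihood estimator can be matched to first order, uniformly over the model, if and only if $r/(1+n^{1/4}K^{-1/2})\to\infty$. Uniform subsampling attains both limits, once each sampled record is labelled with the Breslow estimator of its own site. The coefficients need not be identifiable at any single site.
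\end{abstract}

\section{Introduction}

Large survival studies are often spread over institutions that cannot pool their records. This is a particular difficulty for the model of \citet{Cox}, because the partial likelihood compares each failure with every subject still at risk, wherever that subject is stored. Subsampling is a common way to reduce the amount of data that must be handled. For example, \citet{ZZWS} and \citet{KG} derived optimal sampling probabilities for Cox regression with common and rare events, respectively. \citet{WZL} and \citet{SW} recovered full-data efficiency by taking a pilot estimate back to the whole dataset, which in a network costs a second round of communication. Among distributed methods, those of \citet{Lu} and \citet{Duan} exchange risk-set sums at the event times of all sites. \citet{BFL} use several rounds with identically distributed sites, and \citet{Zheng} expand smooth baseline hazards in a common spline basis.

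The closest work is that of \citet{ZLW}, who combined subsampling with a single round of communication. They fit the model to an optimal subsample of size $r$ at each site and average the estimates with Hessian weights. For a bounded number of identically distributed sites, the error has order $r^{-1/2}$. Their concluding section raises two unresolved issues: event times at different sites cannot be compared, and the sites may be heterogeneous. The two issues are linked. Under heterogeneity, part of the information lies in comparisons between sites. If a covariate is constant within each site, as with an external control arm or a regional exposure, all the information about its coefficient lies there. This leads us to ask how many event times must be compared across sites to recover it in one round.

In this paper, we answer this question for $K$ sites of size $n$ that share a Cox model with an unrestricted baseline hazard. We assume bounded covariates of fixed dimension $p$, bounded coefficients and uniformly nonsingular pooled information. Put $N=Kn$ and $R=Kr$. For $K\le n$, we construct an estimator whose error has order
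\begin{equation}\label{rate}
\varepsilon=\frac1{\sqrt N}+\frac1{R\,n^{1/4}}+\frac1{R^2}.
\end{equation}
For $K=o(n)$ and $r\gg1+n^{1/4}K^{-1/2}$, a refinement is asymptotically equivalent to the pooled estimator. If $p\ge2$, or if $K$ is bounded, neither the rate nor the threshold can be improved uniformly over the model. This holds for every rule for choosing the subsample and for summaries of any finite length. To our knowledge, neither the rate nor the threshold was previously known.

The main idea is to use the subsample to align the sites. The Breslow estimator \citep{Breslow} of a site is a clock whose speed depends on the coefficient vector. At the true coefficient, the clocks of any two sites agree up to errors of order $n^{-1/2}$. Each of the roughly $R^2$ pairs of sampled failures therefore tests a candidate coefficient: the two clock readings should be in the same order as the two failure times.

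Several ingredients have precedents. Our pairwise criterion resembles the rank criteria of \citet{Jaeckel} and \citet{Han}. The use of Ramsey's theorem to reduce general rules to rules based on order follows \citet{MSM}, and \citet{YC} made a related reduction in invariant estimation. Lower bounds through the Fisher information of messages were developed by \citet{BHO}.

The rest of the paper proceeds as follows. Section~\ref{sec2} gives the model and defines one-round procedures. Section~\ref{sec3} presents the estimators and the upper and lower bounds. Section~\ref{sec4} illustrates the rate, and Section~\ref{sec5} discusses the scope of the results. All proofs are in the Appendix.

\section{Model and Notation}\label{sec2}

Subject $i=1,\dots,n$ at site $k=1,\dots,K$ has failure time $T_{ik}$, censoring time $C_{ik}\in[0,\infty]$ and covariate $\X_{ik}\in\mathbb R^p$. The site observes $\X_{ik}$, $Y_{ik}=\min(T_{ik},C_{ik})$ and $\Delta_{ik}=I(T_{ik}\le C_{ik})$. The conditional hazard is
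\begin{equation}\label{cox}
\lambda(t\mid\X)=\lambda_0(t)\exp(\bb_0'\X),\qquad \bb_0\in\Theta=[-B,B]^p.
\end{equation}
Throughout, $K\ge2$ and $1\le r\le n$. Subjects are independent but need not be identically distributed. Sites of unequal but comparable sizes are therefore covered by adding subjects censored at time zero.

For $d=0,1,2$, define
\[
S_k^{(d)}(t,\bb)=\frac1n\sum_{i=1}^nI(Y_{ik}\ge t)\X_{ik}^{\otimes d}e^{\bb'\X_{ik}},\quad
s_k^{(d)}(t)=ES_k^{(d)}(t,\bb_0),\quad s^{(d)}=\frac1K\sum_ks_k^{(d)}.
\]
For a triple $u^{(\cdot)}=(u^{(0)},u^{(1)},u^{(2)})$, put $\cV(u^{(\cdot)})=u^{(2)}-(u^{(1)})^{\otimes2}/u^{(0)}$, with $0/0=0$. The pooled information per subject is
\[
\bS=\int_0^\infty\cV\{s^{(\cdot)}(t)\}\lambda_0(t)\,dt.
\]
We write $\pool$ for the unstratified partial likelihood estimator computed from all $N$ subjects. Let $\cP$ be the class of distributions satisfying Assumptions~\ref{a1}--\ref{a3} of the Appendix. These require model (\ref{cox}) with conditionally independent censoring, $\|\X_{ik}\|\le1$, and $\bS\ge\kappa\mathbf I$. The constants $p$, $B$ and $\kappa>0$ are fixed.

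A \emph{one-round procedure with budget $r$} has the following form, where all rules are measurable.
\begin{itemize}
\item A random seed with finitely many values, independent of the data, is known to everyone.
\item Using the seed and its own data, each site selects at most $r$ subjects and releases their indices and observed times. It also sends a message from a finite set, whose size is unrestricted.
\item The center computes an estimate from the seed, the released data, the messages, and all $N$ covariates and failure indicators.
\end{itemize}
This definition is deliberately generous, which strengthens the lower bounds. A message may contain any number of statistics computed to finite precision. It may also contain the complete ordering of the times within the site, so local Cox estimates and their Hessians are available exactly. Our estimators need much less than this; see Remark~\ref{rem:size}.

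\section{Distributed Subsample Estimation}\label{sec3}
\subsection{Subsampling Algorithm}

Let $N_{ik}(t)=I(Y_{ik}\le t,\Delta_{ik}=1)$, and let
\[
H_k(t)=\frac1n\sum_iI(Y_{ik}\ge t),\qquad F_k(t)=\frac1n\sum_iN_{ik}(t).
\]
The Breslow estimator and the negative log partial likelihood of site $k$ are
\[
A_k(t,\bb)=\int_0^t\frac{dF_k(u)}{S_k^{(0)}(u,\bb)},\qquad
\ell_k(\bb)=-\frac1n\sum_i\Delta_{ik}\{\bb'\X_{ik}-\log S_k^{(0)}(Y_{ik},\bb)\}.
\]
Put $\ell=K^{-1}\sum_k\ell_k$. Site $k$ draws a subsample $\mathcal S_k$ of size $r$, uniformly and with replacement. To each sampled record $(\X_a,\Delta_a,Y_a)$ it attaches the labels
\[
H_a=H_k(Y_a),\qquad A_a(\bb)=A_k(Y_a,\bb),\qquad S_a(\bb)=S_k^{(0)}(Y_a,\bb).
\]
To discount small risk sets, take $\eta\in(0,1/2]$ and put $g(y)=\min\{1,(y/\eta-1)^+\}$ and $g_a=\Delta_ag(H_a)$. Our first estimator is
\begin{equation}\label{pilot}
\tilde\bb\in\arg\min_{\bb\in\Theta}\{\ell(\bb)+L(\bb)\},\qquad
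L(\bb)=\frac1{R^2}\sum_{a,b}g_ag_b\{A_a(\bb)-A_b(\bb)\}^+I(Y_a<Y_b),
\end{equation}
where $a$ and $b$ range over all $R$ draws. Thus $L$ penalizes pairs whose clock readings are in the wrong order.

To obtain full efficiency, we estimate the between-site part of the pooled score. Each site draws a second subsample $\mathcal S_k^*$ of size $r$, independently of the first, and sends it at the same time. The basic quantity is the signed discordance
\[
D_{ab}(\bb)=\tfrac12\big[\sgn\{A_a(\bb)-A_b(\bb)\}-\sgn(Y_a-Y_b)\big],\qquad\sgn0=0.
\]
Choose an integer $J\ge2$. In this second step, $g$ and $g_a$ are defined with $\eta=1/J$. Put $\theta(x)=6\{x(1-x)\}^+$ and $\theta_j(t)=J\theta(Jt-j+1)$ for $t\ge0$. Then $\theta_0=0$, and for $j\ge1$ the function $\theta_j$ is a probability density on $[(j-1)/J,j/J]$. Define
\begin{gather*}
\hat s_{kj}^{(d)}=\frac1r\sum_{a\in\mathcal S_k}\Delta_ag(H_a/2)\,\theta_{j+1}\{A_a(\tilde\bb)\}\X_a^{\otimes d},\qquad
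\hat s_j^{(d)}=\frac1K\sum_k\hat s_{kj}^{(d)},\\
\Gamma_{kl}(t)=\sum_{j=1}^{J^2}\frac{\hat s_{kj}^{(1)}\hat s_{lj}^{(0)}}{\hat s_j^{(0)}+\eta^2}\{\theta_j(t)-\theta_{j-1}(t)\},\qquad
\hat\bS=\eta\sum_{j=1}^{J^2}\cV(\hat s_j^{(\cdot)}),\\
\hat U=\frac1{R^2}\sum_{k,l}\sum_{a\in\mathcal S_k^*}\sum_{b\in\mathcal S_l^*}
\frac{g_ag_b\,\Gamma_{kl}\{A_a(\tilde\bb)\}}{S_a(\tilde\bb)S_b(\tilde\bb)}D_{ab}(\tilde\bb).
\end{gather*}
The refined estimator is
\begin{equation}\label{onestep}
\hat\bb=\tilde\bb+\hat\bS^{-1}\{\hat U-\nabla\ell(\tilde\bb)\},
\end{equation}
with $\hat\bb=\tilde\bb$ if $\hat\bS$ is singular. Algorithm~\ref{alg} summarizes the procedure. The center uses the released times only through their order.

\begin{algorithm}[H]
\caption{Subsampling with Breslow Labels}\label{alg}
$\bullet$ Each site draws $\mathcal S_k$ and $\mathcal S_k^*$ uniformly. In one transmission, it sends the sampled records, their labels, and the functions $\ell_k$ and $\nabla\ell_k$.

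$\bullet$ The center computes $\tilde\bb$ from (\ref{pilot}), and then $\hat\bb$ from (\ref{onestep}).

$\bullet$ Tests and confidence intervals use the covariance estimate $(N\hat\bS)^{-1}$.
\end{algorithm}

\subsection{Asymptotic Properties}

The first two theorems describe the estimators. In both, the value of $\eta$ in (\ref{pilot}) is a fixed constant that is sufficiently small in terms of $p$, $B$ and $\kappa$.

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a3}, with $\varepsilon$ given by (\ref{rate}),
\[
\lim_{Q\to\infty}\ \sup_{n}\ \sup_{2\le K\le n,\ 1\le r\le n}\ \sup_{P\in\cP}P\big(\|\tilde\bb-\bb_0\|\ge Q\varepsilon\big)=0.
\]
\end{theorem}

\begin{theorem}\label{th2}
Under Assumptions~\ref{a1}--\ref{a3}, suppose that
\[
\omega=\min\{r,\ Kr^2/\sqrt n,\ n/K\}\to\infty,
\]
and take $J=\max(2,\lceil\log\omega\rceil)$. Then, uniformly over $\cP$,
\[
\sqrt N(\hat\bb-\pool)\stackrel P\longrightarrow\mathbf0,\qquad
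\sqrt N\,\hat\bS^{1/2}(\hat\bb-\bb_0)\stackrel d\longrightarrow N(\mathbf0,\mathbf I).
\]
\end{theorem}

\begin{remark}\label{rem:size}
Each transmitted function of $\bb$ can be replaced by a polynomial with $O\{(\log N)^p\}$ coefficients without affecting Theorems~\ref{th1} and~\ref{th2}. This is proved in the Appendix. A site therefore sends $O\{r(\log N)^p\}$ numbers. It still has to sort and read its own data to compute them.
\end{remark}

The next two theorems apply to all one-round procedures. They require $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $p$ and $B$. Some such condition is needed because $\cP$ is empty for large $\kappa$. Put $\nu=1$ if $p\ge2$, and $\nu=\log K$ if $p=1$.

\begin{theorem}\label{th3}
Let $\kappa\le\kappa_0$. There is $c>0$, depending only on $p$ and $B$, such that for all $K\ge2$ and $1\le r\le n$, every one-round procedure $\breve\bb$ with budget $r$ satisfies
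\[
\sup_{P\in\cP}P\left\{\|\breve\bb-\bb_0\|\ge c\left(\frac1{\sqrt N}+\frac1{\sqrt\nu\,R\,n^{1/4}}+\frac1{R^2}\right)\right\}\ge\frac15.
\]
\end{theorem}

\begin{theorem}\label{th4}
Let $\kappa\le\kappa_0$ and $n\to\infty$, and suppose that $p\ge2$ or that $K$ is bounded. If one-round procedures $\breve\bb$ with budgets $r$ satisfy $\sqrt N(\breve\bb-\pool)\to\mathbf0$ in probability uniformly over $\cP$, then
\begin{equation}\label{threshold}
\frac r{1+n^{1/4}K^{-1/2}}\to\infty.
\end{equation}
Conversely, such procedures exist if (\ref{threshold}) holds and $K=o(n)$.
\end{theorem}

\begin{remark}
For $p\ge2$, $K\le n$ and $\kappa\le\kappa_0$, Theorems~\ref{th1} and~\ref{th3} give the minimax rate in probability, with no logarithmic gap. It has three regimes:
\[
\varepsilon\asymp
\begin{cases}
R^{-2},&R\le n^{1/4},\\
R^{-1}n^{-1/4},&n^{1/4}\le R\le K^{1/2}n^{1/4},\\
N^{-1/2},&R\ge K^{1/2}n^{1/4}.
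\end{cases}
\]
For fixed $n$, the budget per site needed to reach the pooled rate falls as sites are added. If $\sqrt n\le K\le n$, one labelled record per site, together with $\ell_k$, already gives the rate $N^{-1/2}$.
\end{remark}

\begin{remark}\label{rem:scope}
The lower bounds use uncensored data, covariates that are partly constant within sites, and a smooth positive baseline hazard. This hazard depends on the procedure, and no uniform bound on it is available. For procedures that use times only through their order, as $\pool$ does, the same proofs apply to any fixed baseline hazard. The bounds do not cover procedures that exploit prior knowledge of the time scale, such as an agreed grid together with a known bound on $\lambda_0$.
\end{remark}

\section{An Illustrative Example}\label{sec4}

This section explains the rate informally and is not used in the proofs. Suppose that site 1 holds controls, site 2 holds treated subjects, and there is no censoring. Both local partial likelihoods are constant in $\beta$, so there are no local estimates to average. Let $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$. As $n\to\infty$,
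\[
A_1(t,\beta)\to\Lambda_0(t),\qquad A_2(t,\beta)\to e^{\beta_0-\beta}\Lambda_0(t).
\]
In this limit, comparing a sampled control $a$ with a sampled treated subject $b$ shows on which side of $\log\{A_b(0)/A_a(0)\}$ the value $\beta_0$ lies. There are $r^2$ such thresholds, so $\beta_0$ is located to within order $r^{-2}$, much as with a vernier scale.

For finite $n$, each threshold has an error of order $n^{-1/2}$. With $K$ sites, about $R^2n^{-1/2}$ thresholds fall within this distance of the truth. As long as they come from different sites, averaging them gives the error $n^{-1/2}(R^2n^{-1/2})^{-1/2}=R^{-1}n^{-1/4}$. Full efficiency requires every site to take part in many of them, which is the condition $Kr^2\gg\sqrt n$.

The simulations of \citet{ZLW} have $K=4$ and $n=10^6$, and their airline data have $K=2$ and $n\approx3\times10^7$. The corresponding values of $n^{1/4}K^{-1/2}$ are about 16 and 52. These figures indicate orders of magnitude only. We have not evaluated the constants or carried out simulations.

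\section{Concluding Remarks}\label{sec5}

We have studied one-round subsampling for heterogeneous sites that share a Cox model with an unrestricted baseline hazard. Under Assumptions~\ref{a1}--\ref{a3} with $p\ge2$, we found the minimax rate for $K\le n$ and the efficiency threshold for $K=o(n)$. Nonuniform sampling probabilities can improve neither. The gain over the usual square-root rate comes from the labels attached to the sampled records.

Several questions remain. First, for $p=1$ and unbounded $K$, the middle terms of our bounds differ by a factor $\sqrt{\log K}$. Second, our expansions have remainders of order $1/n$, which is why the upper bounds restrict $K$. Third, the alignment of clocks relies on a correctly specified model with a common baseline hazard and no tied failures. Finally, the algorithm releases a small number of individual records, and we give no formal privacy guarantee. Since only the order of the released times is needed, secure comparison protocols may be useful here.

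\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The class $\cP$ is defined by the following assumptions.

\begin{assumption}\label{a1}
The triples $(\X_{ik},C_{ik},T_{ik})$ are independent, and $T_{ik}$ and $C_{ik}$ are independent given $\X_{ik}$. Model (\ref{cox}) holds, where $\lambda_0$ is locally integrable and $\Lambda_0(\infty)=\infty$.
\end{assumption}
\begin{assumption}\label{a2}
The covariates satisfy $\|\X_{ik}\|\le1$.
\end{assumption}
\begin{assumption}\label{a3}
The smallest eigenvalue of $\bS$ is at least $\kappa$.
\end{assumption}

The letters $c$ and $C$ denote positive constants depending only on $p,B,\kappa$, unless stated otherwise. The symbol $C_\eta$ denotes a bound of the form $C\eta^{-m}$ with a fixed integer $m$. All stochastic orders are uniform over $\cP$. We write $\bd=\bb-\bb_0$.

The estimators $\tilde\bb$, $\hat\bb$ and $\pool$ use times only through comparisons involving a failure time. These comparisons are almost surely unchanged by the map $t\mapsto\Lambda_0(t)$, and $\bS$ is also unchanged. We therefore take $\lambda_0\equiv1$ in proving the upper bounds. Write
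\begin{gather*}
S_k=S_k^{(0)}(\cdot,\bb_0),\quad s_k=s_k^{(0)},\quad h_k=EH_k,\quad\bar\X_k=S_k^{(1)}/S_k^{(0)},\\
e_k=s_k^{(1)}/s_k,\quad e=s^{(1)}/s^{(0)},\quad m_k(t)=\int_0^te_k(u)\,du.
\end{gather*}
The processes $M_{ik}(t)=N_{ik}(t)-\int_0^tI(Y_{ik}\ge u)\exp(\bb_0'\X_{ik})\,du$ are orthogonal martingales. The average $M_k=n^{-1}\sum_iM_{ik}$ satisfies $dM_k=dF_k-S_k\,dt$ and $d\langle M_k\rangle=n^{-1}S_k\,dt$. The assumptions give
\begin{equation}\label{basic}
\begin{gathered}
cH_k\le S_k^{(0)}(\cdot,\bb)\le CH_k,\qquad h_k(t)\le\exp(-ct),\\
E\|S_k^{(d)}(t,\bb_0)-s_k^{(d)}(t)\|^2\le Cn^{-1}\exp(-ct).
\end{gathered}
\end{equation}
We use two elementary facts. First, $\cV$ is Lipschitz on the convex cone of moment triples of finite measures on the unit ball, since its derivative is bounded there. Second, changing $\bb$ within $\Theta$ changes the risk-set weights by bounded factors. The weighted covariance matrices of a risk set at two such values are therefore within constant factors of each other. In particular $\nabla^2\ell(\bb)\ge c\nabla^2\ell(\bb_0)$. The third derivatives of $\ell$ are bounded.

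The first lemma is a uniform version of the classical expansion of \citet{AG}. Put $\bS_k=\int\cV(s_k^{(\cdot)})\,dt$, $\bS_W=K^{-1}\sum_k\bS_k$, $w_k=(e_k-e)s_k$, and
\[
U=\frac1N\sum_{i,k}\int(\X_{ik}-e)\,dM_{ik},\qquad U_W=\frac1N\sum_{i,k}\int(\X_{ik}-e_k)\,dM_{ik}.
\]
Then
\begin{equation}\label{between}
\bS-\bS_W=\frac1K\sum_k\int(e_k-e)^{\otimes2}s_k\,dt=\frac1K\sum_k\int w_ke_k'\,dt.
\end{equation}

\begin{lemma}\label{L1}
(a) We have $E\|\nabla\ell(\bb_0)\|^2\le C/N$,
\[
E\|\nabla\ell(\bb_0)+U_W\|^2\le CN^{-1}n^{-1/2},\qquad E\|\nabla^2\ell(\bb_0)-\bS_W\|\le Cn^{-1/2}.
\]
(b) We have $E\|\sqrt NU\|^4\le C$. As $N\to\infty$, $\sqrt N\bS^{-1/2}U\to N(\mathbf0,\mathbf I)$ in distribution and $\pool-\bb_0=\bS^{-1}U+o_P(N^{-1/2})$.
\end{lemma}

\noindent{\bf Proof.}
The identity $-\nabla\ell(\bb_0)=N^{-1}\sum\int(\X_{ik}-\bar\X_k)\,dM_{ik}$ gives the first bound. The second expectation equals $(NK)^{-1}\sum_kE\int\|\bar\X_k-e_k\|^2S_k\,dt$. Its integrand is at most $2\|S_k^{(1)}-s_k^{(1)}\|+2|S_k-s_k|$, so (\ref{basic}) applies. Next, $\nabla^2\ell_k(\bb_0)$ equals $\int\cV(S_k^{(\cdot)})\,dt$ plus the integral of a bounded predictable process against $M_k$. The third bound follows from (\ref{basic}) and the Lipschitz property of $\cV$.

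The summands of $U$ are independent and centered with bounded fourth moments, and $\Var(\sqrt NU)=\bS$. This gives the moment bound and the central limit theorem. Finally, apply (a) to a single site holding all $N$ subjects. Its criterion is convex with a Lipschitz Hessian, and $\bS\ge\kappa\mathbf I$. Taylor's formula then gives the expansion of $\pool$.\hfill$\square$

\medskip
We next describe the local clocks. Let $\tau_k=\sup\{t:H_k(t)\ge\eta/2\}$, and put
\begin{gather*}
W_k(t)=\int_0^{t\wedge\tau_k}\frac{dM_k}{S_k},\qquad V_k(t)=W_k(t)-\bd'm_k(t),\\
\zeta_k=n^{-1/2}+\sup_t|W_k|+\sup_t|H_k-h_k|+\sum_{d=0}^2\sup_t\|S_k^{(d)}(t,\bb_0)-s_k^{(d)}(t)\|.
\end{gather*}
Then $E\zeta_k^2\le C_\eta/n$. For $W_k$, this follows from Doob's inequality and $E\tau_k\le2\eta^{-1}\int h_k$. For the other terms, symmetrize and apply Doob's inequality to the partial sums taken in the order of the $Y_{ik}$.

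On $[0,\tau_k]$, the jumps of $A_k(\cdot,\bb)$ lie between $c/n$ and $C_\eta/n$. On the same interval, $A_k$ and its first two derivatives in $\bb$ are bounded by $C_\eta$, and
\begin{equation}\label{clock}
A_k(t,\bb_0)=t+W_k(t),\qquad|A_k(t,\bb)-t|\le\zeta_k+C_\eta\|\bd\|.
\end{equation}
Suppose that $\zeta_k\le\eta/4$. Then $h_k<\eta$ beyond $\tau_k$, while $h_k\ge\eta/4$ on $[0,\tau_k]$. Hence $e_k$ has total variation at most $C_\eta$ on $[0,\tau_k]$. In $\nabla A_k=-\int\bar\X_k\,dA_k$, replace $\bar\X_k$ by $e_k$ and integrate $\int e_k\,dW_k$ by parts. For $t\le\tau_k$ this gives
\begin{equation}\label{clock2}
\|\nabla A_k(t,\bb_0)+m_k(t)\|\le C_\eta\zeta_k,\qquad
|A_k(t,\bb)-t-V_k(t)|\le C_\eta(\zeta_k+\|\bd\|)^2.
\end{equation}

The following lemma shows that discordant pairs are rare and that their signed count measures the difference between two clocks.

\begin{lemma}\label{L2}
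Let $k\ne l$, $\bb\in\Theta$, $\rho=\zeta_k+\zeta_l+\|\bd\|$, and
\[
D(t,u)=\tfrac12\big[\sgn\{A_k(t,\bb)-A_l(u,\bb)\}-\sgn(t-u)\big].
\]
(a) For every $t\le\tau_k$, $\int_0^{\tau_l}|D(t,u)|\,dF_l(u)\le C_\eta\rho$.

\noindent(b) Let $\phi$ and $\psi$ be nonrandom functions with supremum and total variation at most $C_\eta$, vanishing on $\{h_k\le\eta\}$ and $\{h_l\le\eta\}$, respectively. Let $\hat\phi$ and $\hat\psi$ be random functions, possibly depending on $\bb$, that are bounded by $C_\eta$ and vanish beyond $\tau_k$ and $\tau_l$, respectively. Suppose that $\sup|\hat\phi-\phi|+\sup|\hat\psi-\psi|\le C_\eta\rho$ whenever $\max(\zeta_k,\zeta_l)\le\eta/4$. Then, simultaneously for all $\bb\in\Theta$,
\[
\left|\iint\hat\phi(t)\hat\psi(u)D(t,u)\,dF_k(t)\,dF_l(u)-\int\phi\psi s_ks_l(V_k-V_l)\,dt\right|\le C_\eta\|\bd\|^2+\Upsilon,
\]
where $\Upsilon$ does not depend on $\bb$ and $E\Upsilon\le C_\eta/n$.
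\end{lemma}

\noindent{\bf Proof.}
We omit the argument $\bb$. By (\ref{clock}), there is $\rho_1=C_\eta\rho\ge\rho$ such that $|A_k(t)-t|+|A_l(u)-u|\le\rho_1$ for $t\le\tau_k$ and $u\le\tau_l$. If $D(t,u)\ne0$, then $A_k(t)-A_l(u)$ and $t-u$ have different signs, so both are at most $\rho_1$ in absolute value. The values of $A_l$ at distinct failures are at least $c/n$ apart, and $\rho\ge1/n$. This proves (a). The same reasoning shows that $F_k$ gives mass at most $C_\eta\rho$ to any subinterval of $[0,\tau_k]$ of length $\rho_1$.

For (b), note that $\phi$ vanishes outside an interval of length $C_\eta$. The left side is thus always at most $C_\eta(1+\zeta_k+\zeta_l)$. If $\max(\zeta_k,\zeta_l)>\eta/4$, this is at most $C_\eta(\zeta_k+\zeta_l)^2$. Assume from now on that $\max(\zeta_k,\zeta_l)\le\eta/4$.

Put $f=\psi s_l$. Since $dF_l=S_l^{(0)}\,dA_l$, part (a) allows us to replace $\hat\phi$ by $\phi$ and $\hat\psi\,dF_l$ by $f\,dA_l$, at a cost $C_\eta\rho^2$. Let ${\rm osc}(t)$ be the oscillation of $f$ over the points within $\rho_1$ of $t$. Replacing $f(u)$ by $f(t)$ changes the inner integral over $[0,\tau_l]$ by at most $C_\eta\rho\,{\rm osc}(t)$. If $f(t)\neq0$, then $t\le\tau_l$, and
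\[
\int_0^{\tau_l}D(t,u)\,dA_l(u)=\min\{A_k(t),A_l(\tau_l)\}-A_l(t)+O(C_\eta/n).
\]
If $A_k(t)$ exceeds $A_l(\tau_l)$, the excess is at most $\rho_1$ and $t+\rho_1>\tau_l$. In that case $f(t+\rho_1)=0$, so $|f(t)|\le{\rm osc}(t)$. In all cases the inner integral is therefore
\[
f(t)\{A_k(t)-A_l(t)\}+O\big[C_\eta\{\rho\,{\rm osc}(t)+\rho^2\}\big].
\]
Partitioning time into intervals of length $\rho_1$ and using the bounded variation of $f$ gives $\int_0^{\tau_k}{\rm osc}(t)\,dF_k(t)\le C_\eta\rho$. By (\ref{clock2}), the double integral equals
\[
\int\phi f(V_k-V_l)\,dF_k+O(C_\eta\rho^2).
\]
Replacing $V_k-V_l$ by its left limit costs $C_\eta/n$. Now write $dF_k=s_k\,dt+(S_k-s_k)\,dt+dM_k$. The first part gives the asserted main term, and the second gives $O(C_\eta\rho^2)$. The third gives $\Upsilon_1-\bd'\Upsilon_2$, where
\[
\Upsilon_1=\int\phi f\,(W_k-W_l)(t-)\,dM_k,\qquad\Upsilon_2=\int\phi f\,(m_k-m_l)\,dM_k.
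\]
The martingale isometry yields $E\Upsilon_1^2\le C_\eta/n^2$ and $E\|\Upsilon_2\|^2\le C_\eta/n$. We may therefore take $\Upsilon=C_\eta(\zeta_k+\zeta_l)^2+|\Upsilon_1|+\|\Upsilon_2\|^2$.\hfill$\square$

\begin{lemma}\label{L3}
Condition on the data, and fix $\bb\in\Theta$. For one uniform subsample from each site, let $w_{ab}$ be a fixed function of the two subjects drawn. Suppose that $|w_{ab}|\le C_\eta$ and that $w_{ab}=0$ when $g_ag_b=0$. With $\bar\rho^2=K^{-1}\sum_k\zeta_k^2+\|\bd\|^2$, the conditional variance of $R^{-2}\sum_{a,b}w_{ab}D_{ab}(\bb)$ is at most $C_\eta(\bar\rho^2/R+\bar\rho/R^2)$.
\end{lemma}

\noindent{\bf Proof.}
Two failures at the same site have $D_{ab}=0$, and terms with no draw in common are independent. Write $\rho_{kl}=\zeta_k+\zeta_l+\|\bd\|$. By Lemma~\ref{L2}(a), a term with draws from sites $k$ and $l$ has second moment at most $C_\eta\rho_{kl}$. Suppose that two terms share exactly one draw, from site $k$, and that their other draws come from sites $l$ and $m$. Conditioning on the shared draw bounds their covariance by $C_\eta\rho_{kl}\rho_{km}$. Summing over pairs and triples of draws proves the claim.\hfill$\square$

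\medskip
Put $z_{ab}(\bb)=A_a(\bb)-A_b(\bb)$. Symmetrizing (\ref{pilot}) gives
\[
L(\bb)=\frac1{4R^2}\sum_{a,b}g_ag_b\{|z_{ab}(\bb)|-z_{ab}(\bb)\sgn(Y_a-Y_b)\}.
\]
Hence $L(\bb)-L(\bb_0)=L_1(\bb)+L_2(\bb)$ exactly, where
\begin{align*}
L_1(\bb)&=\frac1{4R^2}\sum_{a,b}g_ag_b\{|z_{ab}(\bb)|-z_{ab}(\bb)\sgn z_{ab}(\bb_0)\},\\
L_2(\bb)&=\frac1{R^2}\sum_{a,b}g_ag_b\{A_a(\bb)-A_a(\bb_0)\}D_{ab}(\bb_0).
\end{align*}
Every summand of $L_1$ is nonnegative, and $L_2$ is smooth. The next lemma shows that $L_1$ supplies curvature in the directions where $\ell$ lacks it.

\begin{lemma}\label{L4}
There are constants $\eta_0,\gamma,Q_0>0$ such that the following holds for $\eta\le\eta_0$ and $Q\ge Q_0$. With probability at least $1-C(Q^{-1}+R^{-1}\log R+n^{-1})$, we have $L_1(\bb)\ge c\|\bd\|^2$ for all $\bb\in\Theta$ satisfying
\[
\bd'\bS_W\bd\le\gamma\|\bd\|^2,\qquad\|\bd\|\ge Q(R^{-2}+n^{-1}).
\]
\end{lemma}

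\noindent{\bf Proof.}
Since $L_1$ increases as $\eta$ decreases, we may take $\eta=\eta_0$. Put $t_0=4\eta_0$. We choose $t_0$ first and $\gamma$ afterwards.

\emph{Step 1: two groups of sites differ.} Let $\bv$ be a unit vector with $\bv'\bS_W\bv\le\gamma$. Put
\[
\mu_k(t)=\bv'e_k(t),\quad\mu_k=\mu_k(t_0),\quad q_k(t)=\bv'\cV\{s_k^{(\cdot)}(t)\}\bv,\quad\sigma_k=\int q_k\,dt=\bv'\bS_k\bv.
\]
The quantity $q_k(t)$ is the expected weighted sum of squares of $\bv'\X$ about $\mu_k(t)$ over the risk set, divided by $n$. Since risk sets are nested,
\begin{equation}\label{nest}
q_k(t)\ge q_k(u)+s_k(u)\{\mu_k(u)-\mu_k(t)\}^2,\qquad t\le u.
\end{equation}
Let $\mathcal K=\{k:h_k(t_0)\ge t_0,\ \sigma_k\le\sqrt\gamma\}$. For $t\le t_0\le u$, two applications of (\ref{nest}) give $s_k(u)\{\mu_k(u)-\mu_k\}^2\le4q_k(t)$. Averaging over $t\in[0,t_0]$ bounds the left side by $4\sigma_k/t_0$, and it is also at most $C\exp(-cu)$. Take $\gamma\le t_0^6$ and use the geometric mean of these two bounds. Then
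\[
\int_0^\infty s_k(u)\{\mu_k(u)-\mu_k\}^2du\le Ct_0,\qquad k\in\mathcal K.
\]
A site with $h_k(t_0)<t_0$ has $\int s_k\le Ct_0$, because $\int_{t_0}^\infty s_k\le h_k(t_0)$. At most $\sqrt\gamma K$ sites have $\sigma_k>\sqrt\gamma$. By (\ref{between}), for every $\mu\in[-1,1]$,
\[
\kappa\le\gamma+\frac1K\sum_k\int s_k(u)\{\mu_k(u)-\mu\}^2du\le Ct_0+\frac CK\sum_{k\in\mathcal K}(\mu_k-\mu)^2.
\]
Fix $t_0<1$ with $Ct_0\le\kappa/2$, and let $\mu$ be a median of $\{\mu_k:k\in\mathcal K\}$. Since $|\mu_k|\le1$, at least $cK$ of these values lie at distance at least $c$ on one side of $\mu$. Hence there are sets $\mathcal K_-,\mathcal K_+\subset\mathcal K$, each of size at least $c_1K$, with $\mu_l-\mu_k\ge c_1$ for $k\in\mathcal K_-$ and $l\in\mathcal K_+$. The constant $c_1$ does not depend on $\gamma$.

Take a $\gamma$-net, of size at most $(3/\gamma)^p$, in the set of such $\bv$. Assign to each $\bv$ the sets $\mathcal K_\pm$ of its nearest net point. For small $\gamma$, these satisfy
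\begin{equation}\label{sep}
\mu_l-\mu_k\ge c_1/2,\qquad\max(\sigma_k,\sigma_l)\le3\sqrt\gamma,\qquad k\in\mathcal K_-,\ l\in\mathcal K_+.
\end{equation}

\emph{Step 2: their clocks separate.} Call site $k$ good if $\zeta_k\le\gamma^{1/4}$, and require $\gamma^{1/4}\le\eta/4$. At a good site in $\mathcal K_\pm$, we have $H_k(t_0)\ge2\eta$ and $A_k(t_0,\bb_0)>3t_0/4$. Call a failure at such a site eligible if its time $t$ satisfies $A_k(t,\bb_0)\in[t_0/4,3t_0/4]$. An eligible failure has $t<t_0$ and $g_a=1$.

Let $\bb=\bb_0+x\bv\in\Theta$ and $u\le t_0$. The derivative of $\bv'\bar\X_k(u,\bb)$ in $x$ is a risk-set variance, which is at most $C_\eta\{q_k(u)+\zeta_k\}$. Also $|\bv'\bar\X_k(u,\bb_0)-\mu_k(u)|\le C_\eta\zeta_k$, and $|\mu_k(u)-\mu_k|\le C_\eta q_k(u)^{1/2}$ by (\ref{nest}). Thus
\[
|\bv'\bar\X_k(u,\bb)-\mu_k|\le C_\eta\{q_k(u)^{1/2}+\zeta_k\}.
\]
The function $q_k$ is bounded and nonincreasing, and $dA_k(u,\bb)\le C\{du+dW_k(u)\}$. Integration by parts gives $\int_0^{t_0}q_k^{1/2}\,dA_k\le C(\sigma_k^{1/2}+\zeta_k)$. At an eligible failure time $t$, we conclude that
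\[
\frac d{dx}\log A_k(t,\bb)=-\frac{\int_0^t\bv'\bar\X_k(u,\bb)\,dA_k(u,\bb)}{A_k(t,\bb)}=-\mu_k+O(C_\eta\gamma^{1/4}).
\]
Fix $\gamma$ so small that the error is at most $c_1/8$. Take $\bv=\bd/\|\bd\|$, and let $a$ and $b$ be eligible failures from $\mathcal K_-$ and $\mathcal K_+$, respectively. By (\ref{sep}),
\[
\log\frac{A_a(\bb)}{A_b(\bb)}\ge\log\frac{A_a(\bb_0)}{A_b(\bb_0)}+\frac{c_1}4\|\bd\|.
\]
Put $c_2=c_1t_0/32$. If $-c_2\|\bd\|\le z_{ab}(\bb_0)<0$, it follows that $z_{ab}(\bb)\ge c\|\bd\|$. Let $\mathcal N(y)$ count the eligible pairs of draws with $-y\le z_{ab}(\bb_0)<0$. We have shown that
\begin{equation}\label{count}
L_1(\bb)\ge c\|\bd\|R^{-2}\mathcal N(c_2\|\bd\|).
\end{equation}

\emph{Step 3: enough close pairs are drawn.} We may assume that $n$ exceeds a large constant, since otherwise the claim is vacuous. By Markov's inequality, with probability at least $1-C/n$, at most $c_1K/2$ sites are not good. Condition on such data. At each good site in $\mathcal K_\pm$, the labels $A_a(\bb_0)$ of the failures run through $[t_0/4,3t_0/4]$ with gaps between $c/n$ and $C/n$. For $C/n\le y\le c_2\,{\rm diam}\,\Theta$, counting as in Lemma~\ref{L3} therefore gives
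\[
E\mathcal N(y)\ge cR^2y,\qquad\Var\mathcal N(y)\le C(R^2y+R^3y^2).
\]
By Chebyshev's inequality, $\mathcal N(y)\ge cR^2y/2$ except with probability $C\{(R^2y)^{-1}+R^{-1}\}$. Apply this to each net point and to each $y=2^jc_2Q(R^{-2}+n^{-1})$, $j\ge0$, in the stated range. There are at most $C\log R$ such values, so the exceptional probabilities sum to at most $C(Q^{-1}+R^{-1}\log R)$. The monotonicity of $\mathcal N$ and (\ref{count}) finish the proof.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th1}.}
Fix $\eta\le\eta_0$; constants in this proof may depend on it. We first bound
\[
\nabla L_2(\bb_0)=R^{-2}\sum_{a,b}g_ag_b\nabla A_a(\bb_0)D_{ab}(\bb_0).
\]
By Lemma~\ref{L3}, its expected distance from its conditional mean given the data is at most $C\{(nR)^{-1/2}+R^{-1}n^{-1/4}\}\le C\varepsilon$. For the conditional mean, apply Lemma~\ref{L2}(b) coordinatewise with
\[
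\hat\phi=g(H_k)\nabla A_k(\cdot,\bb_0),\quad\phi=-g(h_k)m_k,\quad\hat\psi=g(H_l),\quad\psi=g(h_l).
\]
Its conditions hold by (\ref{clock2}). Up to an error of expected size $C/n$, the conditional mean equals
\[
-\frac1{K^2}\sum_{k,l}\int g(h_k)g(h_l)m_ks_ks_l(W_k-W_l)\,dt.
\]
Collecting the terms in each $W_k$ gives $K$ independent centered variables, each with second moment at most $C/(K^2n)$. Since $K\le n$ implies $1/n\le N^{-1/2}$, we obtain $E\|\nabla L_2(\bb_0)\|\le C\varepsilon$.

The Taylor remainder of $L_2$ is at most $C\|\bd\|^2R^{-2}\sum g_ag_b|D_{ab}(\bb_0)|$. By Lemma~\ref{L2}(a), the last average has mean $O(n^{-1/2})$. Together with Lemma~\ref{L1}(a), this gives, uniformly in $\bb\in\Theta$,
\[
(\ell+L)(\bb)-(\ell+L)(\bb_0)\ge c\,\bd'\bS_W\bd+L_1(\bb)-\|\bd\|O_P(\varepsilon)-\|\bd\|^2O_P(n^{-1/2}).
\]
If $Q\varepsilon>{\rm diam}\,\Theta$, there is nothing to prove. Otherwise $n\ge cQ$ and $R\ge c\sqrt Q$, because $\varepsilon\ge R^{-2}+n^{-1}$. By Lemma~\ref{L4}, with probability tending to one uniformly as $Q\to\infty$,
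\begin{equation}\label{growth}
(\ell+L)(\bb)-(\ell+L)(\bb_0)\ge c\|\bd\|^2\quad\text{whenever }\|\bd\|\ge Q\varepsilon.
\end{equation}
On this event, no such $\bb$ is a minimizer.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th2}.}
Here $\eta=1/J$ and $\bd=\tilde\bb-\bb_0$. As $\omega\to\infty$ we have $\varepsilon=O(N^{-1/2})$, so $\bd=O_P(N^{-1/2})$ by Theorem~\ref{th1}. Each of
\begin{equation}\label{small}
(rN)^{-1/2},\qquad R^{-1}n^{-1/4},\qquad n^{-1}
\end{equation}
is at most $(\omega N)^{-1/2}$. Since $C_\eta$ is bounded by a power of $\log\omega$, each remains $o(N^{-1/2})$ after multiplication by $C_\eta$. We write $\simeq$ for equality up to $o_P(N^{-1/2})$. Apart from the common factor $\bd$, the bounds below come from moment inequalities, so they can be summed over $j\le J^2$.

\emph{Step 1: removing the second subsample.} Condition on the data and on the first subsamples. This fixes $\tilde\bb$ and the coefficients of $\Gamma_{kl}$, which are bounded by $C_\eta$. We have $\bar\rho^2=O_P(C_\eta/n)$ and $nR=rN$. By Lemma~\ref{L3} and (\ref{small}), we may replace $\hat U$ by its conditional mean. For each $j$, apply Lemma~\ref{L2}(b) at $\bb=\tilde\bb$ with
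\[
\hat\phi=\frac{g(H_k)\theta_j\{A_k(\cdot,\bb)\}}{S_k^{(0)}(\cdot,\bb)},\quad\phi=\frac{g(h_k)\theta_j}{s_k},\quad
\hat\psi=\frac{g(H_l)}{S_l^{(0)}(\cdot,\bb)},\quad\psi=\frac{g(h_l)}{s_l}.
\]
This gives
\begin{equation}\label{step1}
\hat U\simeq\frac1{K^2}\sum_{k,l}\int\Gamma_{kl}\,g(h_k)g(h_l)(V_k-V_l)\,dt.
\end{equation}

\emph{Step 2: removing the first subsample.} Define
\[
\check s_{kj}^{(d)}=\frac1r\sum_{a\in\mathcal S_k}\Delta_ag\{h_k(Y_a)/2\}\theta_{j+1}(Y_a)\X_a^{\otimes d},\qquad
\bar s_{kj}^{(d)}=E\check s_{kj}^{(d)}=\int g(h_k/2)\theta_{j+1}s_k^{(d)}\,dt.
\]
Dropping the index $k$ again denotes the average over sites. By (\ref{clock}), $\|\hat s_{kj}^{(d)}-\check s_{kj}^{(d)}\|\le C_\eta(\zeta_k+\|\bd\|)$; this bound is trivial if $\zeta_k>\eta/4$. Replacing $\hat s$ by $\check s$ in (\ref{step1}) thus costs at most $C_\eta\bar\rho^2$. If $\check s_{kj}^{(d)}\ne0$, then $h_k>2\eta$ on $[0,j/J]$. After this replacement, the factors $g(h_k)g(h_l)$ can therefore be dropped.

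Put $\pi_j(t)=\int_t^\infty(\theta_j-\theta_{j-1})\,du$ and $V_{kj}=\int(\theta_j-\theta_{j-1})V_k\,dt=\int\pi_j\,dV_k$. Then
\begin{equation}\label{step2}
\hat U\simeq\sum_{j=1}^{J^2}\frac1{\check s_j^{(0)}+\eta^2}\left\{\check s_j^{(0)}\frac1K\sum_k\check s_{kj}^{(1)}V_{kj}-\check s_j^{(1)}\frac1K\sum_k\check s_{kj}^{(0)}V_{kj}\right\}.
\end{equation}
The variables $\int\pi_j\,dW_k$ are independent over $k$ and centered, with second moments at most $C_\eta/n$. Hence $K^{-1}\sum_k\bar s_{kj}^{(d)}V_{kj}=O_P(C_\eta N^{-1/2})$.

Split $\check s_{kj}^{(d)}-\bar s_{kj}^{(d)}$ at its conditional mean given the data. The sampling parts are conditionally independent over $k$ and centered, with second moments at most $C_\eta/r$. The remaining parts have second moments at most $C_\eta/n$, and for these we use the Cauchy--Schwarz inequality. Since $r\le n$, we obtain
\[
\frac1K\sum_k(\check s_{kj}^{(d)}-\bar s_{kj}^{(d)})V_{kj}=O_P\big[C_\eta\{(rN)^{-1/2}+n^{-1}\}\big],\qquad
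\check s_j^{(d)}-\bar s_j^{(d)}=O_P(C_\eta r^{-1/2}).
\]
By (\ref{small}), we may replace $\check s$ by $\bar s$ throughout (\ref{step2}). Thus
\begin{equation}\label{step2b}
\hat U\simeq\frac1K\sum_k\int\tilde w_k\,dV_k,\qquad
\tilde w_k=\sum_{j=1}^{J^2}\pi_j\frac{\bar s_{kj}^{(1)}\bar s_j^{(0)}-\bar s_{kj}^{(0)}\bar s_j^{(1)}}{\bar s_j^{(0)}+\eta^2}.
\end{equation}

\emph{Step 3: removing the smoothing.} The $\pi_j$ are nonnegative, and $\pi_j$ vanishes outside $[(j-2)/J,j/J]$. Their sum over $j\le J^2$ is at most one and equals one on $[0,J-\eta]$. If $\pi_j(t)>0$, then $\theta_{j+1}$ is supported in $[t,t+3\eta]$. Moreover $g(h_k/2)=1$ unless $h_k<4\eta$. For such $t$ and $j$, therefore,
\[
\|\bar s_{kj}^{(d)}-s_k^{(d)}(t)\|\le s_k(t)-s_k(t+3\eta)+C\min\{\eta,\exp(-ct)\}.
\]
Integrating gives
\begin{equation}\label{smooth}
\int\sum_j\pi_j\|\bar s_{kj}^{(d)}-s_k^{(d)}\|\,dt+\int\Big(1-\sum_j\pi_j\Big)s_k\,dt\le C\sqrt\eta.
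\end{equation}
We have $\int\pi_1=\eta/2$ and $\int\pi_j=\eta$ for $j\ge2$. Also $\hat s_j^{(d)}-\bar s_j^{(d)}=O_P(C_\eta r^{-1/2})$. Since $\cV$ is Lipschitz, (\ref{smooth}) implies $\hat\bS-\bS=o_P(1)$.

Consider arrays $(u_k^{(0)},u_k^{(1)})_{k\le K}$ with $\|u_k^{(1)}\|\le u_k^{(0)}$, and let $\bar e$ be the ratio of the site averages $u^{(1)}/u^{(0)}$. For a second such array, marked by a star,
\[
u^{*(0)}\|\bar e-\bar e^*\|\le|u^{(0)}-u^{*(0)}|+\|u^{(1)}-u^{*(1)}\|.
\]
Hence the map sending an array to $(u_k^{(1)}-u_k^{(0)}\bar e)_{k\le K}$ is Lipschitz, with an absolute constant, for the norm averaged over sites. The term $\eta^2$ in (\ref{step2b}) changes this average by at most $2\eta^2$, on an interval of length $J$. So (\ref{smooth}) gives
\begin{equation}\label{weights}
\frac1K\sum_k\int\|\tilde w_k-w_k\|\,dt\le C\sqrt\eta.
\end{equation}
In addition, $\|\tilde w_k\|\le2s_k$, and $\tilde w_k$ vanishes unless $h_k>2\eta$. It follows that
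\[
\|\tilde w_kI(t\le\tau_k)/S_k-\tilde w_k/s_k\|\le C_\eta\zeta_k\,I(t\le J).
\]
Since $U-U_W=K^{-1}\sum_k\int(w_k/s_k)\,dM_k$, the martingale isometry and (\ref{weights}) yield
\[
N\,E\Big\|\frac1K\sum_k\int\tilde w_k\,dW_k-(U-U_W)\Big\|^2\le\frac{C_\eta}n+C\sqrt\eta\to0.
\]
By (\ref{between}) and (\ref{weights}), $K^{-1}\sum_k\int\tilde w_ke_k'\,dt=\bS-\bS_W+O(\sqrt\eta)$. Therefore
\[
\hat U\simeq U-U_W-(\bS-\bS_W)\bd.
\]
Lemma~\ref{L1}(a) gives $-\nabla\ell(\tilde\bb)\simeq U_W-\bS_W\bd$. Substituting both expansions into (\ref{onestep}) yields $\hat\bb-\bb_0\simeq\bS^{-1}U$. The theorem now follows from Lemma~\ref{L1}(b).\hfill$\square$

\bigskip
\noindent{\bf Proof of Remark~\ref{rem:size}.}
For complex $\bb$ with $\|{\rm Im}\,\bb\|\le1$, we have ${\rm Re}\exp(\bb'\X)\ge\cos(1)\exp({\rm Re}\,\bb'\X)$. Thus $A_a$, $S_a$, $\ell_k$ and $\nabla\ell_k$ are analytic and bounded by $C\log N$ on a fixed complex neighborhood of $\Theta$. Tensor Chebyshev interpolants of degree $C\log N$ in each variable approximate them on $\Theta$ to within $N^{-2}$.

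With these approximations, the criterion in (\ref{pilot}) changes by $O(N^{-2})$, so (\ref{growth}) still proves Theorem~\ref{th1}. At a given value of $\tilde\bb$, the matrix $\hat\bS$ and the weights in $\hat U$ change by $O(C_\eta N^{-2})$. A term $D_{ab}$ can change only if $|z_{ab}(\tilde\bb)|\le2N^{-2}$. Given $a$, this holds for a bounded number of failures at each site. Hence $\hat U$ changes by $O_P(C_\eta/n)$, which is negligible by (\ref{small}).\hfill$\square$

\bigskip
We turn to the lower bounds, which use the following submodel. Let $q=2$ if $p\ge2$ and $K\ge4$, and let $q=1$ otherwise. Choose points $\x_1,\dots,\x_K\in[0,1/2]^q$ as follows. For $q=1$, take them equally spaced and including the endpoints. For $q=2$, take $K$ points of the regular $\lceil\sqrt K\rceil\times\lceil\sqrt K\rceil$ grid on this square, including a $\lfloor\sqrt K\rfloor\times\lfloor\sqrt K\rfloor$ block. Their empirical covariance matrix is at least $c\mathbf I$. Summing over grid distances gives
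\begin{equation}\label{energy}
\sum_{k\ne l}\|\x_k-\x_l\|^{-1}\le C\nu K^2.
\end{equation}
The first $q$ coordinates of $\X_{ik}$ equal $\x_k$. The other coordinates are independent fair signs multiplied by $1/(2\sqrt p)$. There is no censoring, and $\bb_0=(\bt',\mathbf0')'$ with $\bt\in[-B,B]^q$. The times with $\Lambda_0(t)\le1$ contribute to $\bS$ at least a constant multiple of the pooled covariance matrix of the covariates. Hence $\bS\ge\kappa_0\mathbf I$ for some $\kappa_0=\kappa_0(p,B)>0$, and the submodel lies in $\cP$ when $\kappa\le\kappa_0$.

We may assume that each site releases exactly $r$ times. Let $\Xi$ consist of the seed, the covariates and the within-site orderings. It takes finitely many values. Call a procedure \emph{ordinal} if the released subjects are determined by $\Xi$, and the output is determined by $\Xi$ and the ordering of the released times. The law of its output does not depend on $\lambda_0$.

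\begin{lemma}\label{L5}
Take $\alpha>0$ and a one-round procedure whose output takes finitely many values. There are a smooth positive $\lambda_0$ and an ordinal procedure with the same budget such that, under $(\bt,\lambda_0)$, the two outputs agree with probability at least $1-\alpha$ for every $\bt$.
\end{lemma}

\noindent{\bf Proof.}
Color each increasing $n$-tuple of times by the table that lists, for each site and each value of $\Xi$, the message and the selected subjects when that site has these ordered times. Color each increasing $R$-tuple by the table that lists the output of the center for each seed, covariate array, message vector and assignment of these times to released subjects. Both colorings are measurable and use finitely many colors.

By the Lebesgue density theorem, almost every tuple is a density point of its own color class. A sequence of independent uniform points in $(0,1)$ almost surely has this property for all its $n$-subsets and $R$-subsets. Fix such a sequence. The theorem of \citet{Ramsey} states that if the subsets of a given finite size of an infinite set are finitely colored, then some infinite subset has all such subsets of one color. Applying it twice gives an infinite subset on which both colorings are constant. The two constant tables define an ordinal procedure.

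Take $m$ points $y_1,\dots,y_m$ of this subset. Let the baseline distribution be the equal mixture of the uniform distributions on $[y_j,y_j+h]$. Let $\mathcal E$ be the event that all $n$-subsets and $R$-subsets of the $N$ failure times have the two chosen colors. On $\mathcal E$, the outputs agree. At $\bt=\mathbf0$, the density property gives $\limsup_{h\to0}P(\mathcal E^c)\le N^2/m$. So $P(\mathcal E^c)$ can be made arbitrarily small. It remains small if the mixture is replaced by a distribution that is close in total variation and has a smooth positive density on $[0,\infty)$.

Finally, the likelihood ratio of any $\bt$ against $\mathbf0$ is at most $\prod_{i,k}C\exp\{(1-c)\Lambda_0(T_{ik})\}$. At $\bt=\mathbf0$, this bound is integrable and its law does not depend on $\lambda_0$. Hence $P(\mathcal E^c)$ can be made at most $\alpha$ for all $\bt$ simultaneously.\hfill$\square$

\medskip
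Consider now an ordinal procedure, and take $\lambda_0\equiv1$. Put $G_k=\log\sum_iT_{ik}$. Then
\[
G_k=\xi_k-\bt'\x_k,
\]
where the $\exp(\xi_k)$ are independent gamma variables with shape $n$ and scale one. Let $\Xi^+$ consist of the seed, the covariates and the ratios $T_{ik}/\sum_jT_{jk}$. It determines $\Xi$, it is independent of $\xi=(\xi_k)$, and its law does not depend on $\bt$.

Given $\Xi^+$, the logarithms of the times released by site $k$ are $G_k$ plus known constants. Their joint ordering is therefore determined by
\[
\Pi=\big(\sgn(G_k-G_l-y):k\ne l,\ y\in\mathcal C_{kl}\big),
\]
where the sets $\mathcal C_{kl}=-\mathcal C_{lk}$ depend only on $\Xi^+$ and have at most $r^2$ elements. Define
\[
d_k(G)=\min_{l\ne k,\ y\in\mathcal C_{kl}}|G_k-G_l-y|,\qquad\chi_k=(1-d_k/h)^+,\qquad h>0.
\]
Almost everywhere, $\|\nabla\chi_k\|^2\le2h^{-2}I(d_k\le h)$.

Let $\bar P$ and $\bar E$ refer to $\bt$ drawn uniformly from $[-B,B]^q$, independently of $(\xi,\Xi^+)$. The variable $\bt'(\x_k-\x_l)$ then has density at most $C/\|\x_k-\x_l\|$. By (\ref{energy}),
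\begin{equation}\label{contact}
\sum_k\bar P(d_k\le h\mid\xi,\Xi^+)\le C\nu R^2h.
\end{equation}

For a bounded Lipschitz vector field $u=(u_k)$ in the variable $G$, which may depend on $\Xi^+$, put
\[
\cD u=\sum_k\big[\{\exp(\xi_k)-n\}u_k-\partial_ku_k\big].
\]
Part (b) below is a finite-dimensional analogue of the usual second-moment bound for the Skorokhod integral \citep{Nualart}.

\begin{lemma}\label{L6}
(a) If $f$ is smooth, and $f$ and $\nabla f$ are bounded by a polynomial in the $\exp(G_k)$, then $E(f\,\cD u)=\sum_kE(u_k\partial_kf)$.

\noindent(b) We have $E(\cD u)^2\le\sum_kE\{\exp(\xi_k)u_k^2+\|\nabla u_k\|^2\}$.

\noindent(c) If each $u_k$ vanishes on $\{d_k=0\}$, then $E(\cD u\mid\Xi^+,\Pi)=0$.
\end{lemma}

\noindent{\bf Proof.}
Condition on $\Xi^+$. The density $\varphi$ of $G$ is proportional to $\prod_k\exp\{n\xi_k-\exp(\xi_k)\}$, so $\varphi\,\cD u=-\sum_k\partial_k(u_k\varphi)$. Part (a) is integration by parts. If $u$ is smooth with bounded derivatives, then $\partial_l\cD u=\exp(\xi_l)u_l+\cD(\partial_lu)$. Two applications of (a) give
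\[
E(\cD u)^2=\sum_kE\{\exp(\xi_k)u_k^2\}+\sum_{k,l}E(\partial_ku_l\,\partial_lu_k).
\]
This implies (b) for smooth $u$, and mollification extends it to Lipschitz $u$. For (c), fix all coordinates except $G_k$. The vector $\Pi$ is constant on each of the intervals cut out by the zeros of $d_k$. The function $u_k\varphi$ vanishes at these zeros and at infinity. Hence $\partial_k(u_k\varphi)$ integrates to zero against every function of $\Pi$.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th3}.}
First consider an ordinal procedure. The score of $G$ for $\vartheta_1$ is $-\cD x$, where $x$ is the constant field $(x_{k1})_k$. Write $x_{k1}=x_{k1}\chi_k+x_{k1}(1-\chi_k)$. By Lemma~\ref{L6}(c), the second part contributes nothing to the score of $(\Xi^+,\Pi)$. By Lemma~\ref{L6}(b), the Fisher information of $(\Xi^+,\Pi)$ for $\vartheta_1$ therefore satisfies
\[
\mathcal I(\bt)\le\sum_kE\big[\{\exp(\xi_k)+2h^{-2}\}I(d_k\le h)\big].
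\]
Take $h=n^{-1/2}$ and use (\ref{contact}) together with $E\exp(\xi_k)=n$. We also have $\mathcal I\le E(\cD x)^2\le N$. Thus
\begin{equation}\label{info}
\bar E\,\mathcal I(\bt)\le\min\{N,\ C\nu R^2\sqrt n\}.
\end{equation}

Let $0<s\le B$, and let $\bt^s$ be $\bt$ with its first coordinate increased by $s$. Let ${\rm TV}(\bt)$ be the total variation distance between the laws of $(\Xi^+,\Pi)$ at $\bt$ and at $\bt^s$. The Hellinger bound gives ${\rm TV}(\bt)^2\le(s/4)\int_0^s\mathcal I(\bt^t)\,dt$. Hence the average of ${\rm TV}^2$ over the half cube $\{\vartheta_1\le0\}$ is at most $s^2\bar E\mathcal I/2$.

For a second bound, couple the two laws by using the same $(\xi,\Xi^+)$. The vector $\Pi$ can change only if $|G_k-G_l-y|\le s|x_{k1}-x_{l1}|$ for some $k\neq l$ and $y\in\mathcal C_{kl}$. There are at most $R^2$ such events, each with average probability at most $Cs$. So the average of ${\rm TV}$ over the half cube is at most $CR^2s$.

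Now put
\[
s=c\max\{N^{-1/2},\ \nu^{-1/2}R^{-1}n^{-1/4},\ R^{-2}\},
\]
where $c$ is small and does not depend on the procedure. By (\ref{info}) and the two bounds, some $\bt$ in the half cube has ${\rm TV}(\bt)\le1/2$. Le Cam's two-point inequality then shows that, at $\bt$ or at $\bt^s$, the ordinal procedure misses the first coordinate by at least $s/2$ with probability at least $1/4$.

For a general procedure, project $\breve\beta_1$ onto $[-B,B]$ and round it to a finite grid with error at most $s/4$. Apply Lemma~\ref{L5} with $\alpha=1/20$, and then the preceding conclusion. For some distribution in the submodel, $|\breve\beta_1-\beta_{01}|\ge s/4$ with probability at least $1/5$.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th4}.}
Condition (\ref{threshold}) is equivalent to $r\to\infty$ together with $Kr^2/\sqrt n\to\infty$. Sufficiency follows from Theorem~\ref{th2}, applied with two subsamples of size $\lfloor r/2\rfloor$.

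For necessity, work in the submodel and note that $\nu$ is bounded. Let $Z$ be the first coordinate of $\sqrt NU$, computed from the transformed times $\Lambda_0(T_{ik})$. By Lemma~\ref{L1}(b), $Z$ differs from the first coordinate of $\sqrt N\bS(\breve\bb-\bb_0)$ by $o_P(1)$, uniformly. This remains true after $\breve\bb$ is projected onto $[-2B,2B]^p$ and rounded to a finite grid with error at most $1/N$. By Lemma~\ref{L5} with $\alpha=1/N$, we may therefore assume that the procedures are ordinal and that $\lambda_0\equiv1$.

Let $\mathcal O$ denote $\Xi$ together with the ordering of the released times. For each $\bt$, the variable $Z$ is within $o_P(1)$ of a function of $\mathcal O$. Truncating that function and using $EZ^4\le C$ gives
\begin{equation}\label{vanish}
\sup_{\bt}E\Var(Z\mid\mathcal O)\to0.
\end{equation}
We show that this is impossible along a subsequence on which $r$ or $Kr^2/\sqrt n$ is bounded. Constants below may depend on that bound.

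Put $\lambda_k=\exp(\bt'\x_k)$, and let $\bar x(t)$ be the first coordinate of $e(t)$. Then
\[
Z=\frac1{\sqrt N}\sum_{i,k}\psi_k(T_{ik}),\qquad\psi_k(t)=x_{k1}-\bar x(t)-\lambda_k\int_0^t\{x_{k1}-\bar x(u)\}\,du.
\]
The function $\bar x(t)$ is the average of the $x_{k1}$ with weights proportional to $\lambda_k\exp(-\lambda_kt)$. Its derivative is bounded, and hence so is that of $\psi_k$.

\emph{Case 1: $r$ is bounded.} Take $\bt=\mathbf0$, so that $\bar x$ is constant and $\psi_k(t)=(x_{k1}-\bar x)(1-t)$. The order statistics of each site are independent of $\Xi$. Given $\Xi$, the released times have fixed ranks, and each site has a run of at least $(n-r)/(r+1)$ consecutive unreleased ranks. Given also the released times, all such runs are independent. Each is an ordered sample from the exponential distribution truncated to an interval.

The spacings of exponential order statistics are independent exponential variables with means at least $1/n$. For large $n$, the interval of the longest run therefore has length at least $c$ with probability at least $1/2$. On this event, the sum over the run has conditional variance at least $cn$. Consequently
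\[
E\Var(Z\mid\mathcal O)\ge\frac{cn}N\sum_k(x_{k1}-\bar x)^2\ge c,
\]
contradicting (\ref{vanish}).

\emph{Case 2: $Kr^2/\sqrt n$ is bounded.} Take $h=\alpha n^{-1/2}$ for a small constant $\alpha$, and put $u_k=x_{k1}(1-\chi_k)$. Lemma~\ref{L6} gives
\[
E(\cD u\mid\mathcal O)=0,\qquad E(\cD u)^2\le N(1+2\alpha^{-2}),
\]
and
\[
E(Z\,\cD u)=E(Z\,\cD x)-\sum_kE(x_{k1}\chi_k\,\partial_kZ).
\]
Since $\cD x=-\sum_{i,k}x_{k1}M_{ik}(\infty)$, the martingale isometry gives $E(Z\,\cD x)=-\sqrt N\,\Sigma_{11}\le-\kappa\sqrt N$. Also $|\partial_kZ|\le CN^{-1/2}\exp(\xi_k)$, and the right side of (\ref{contact}) is at most $C\alpha K$. Therefore
\[
\sum_k\bar E|x_{k1}\chi_k\,\partial_kZ|\le C\alpha\sqrt N.
\]
Fix $\alpha$ with $C\alpha\le\kappa/2$. The Cauchy--Schwarz inequality now shows that the average over $\bt$ of $E\Var(Z\mid\mathcal O)$ is at least $\kappa^2/\{4(1+2\alpha^{-2})\}$. This again contradicts (\ref{vanish}).\hfill$\square$

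\end{document}
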